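\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BSS}{\mathcal{BSS}}
\newcommand{\Z}{\mathcal{Z}}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title{Local times, fractal dimension and level crossings of volatility modulated processes with irregular volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
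\maketitle

\begin{abstract}
We ask whether the fractal index $\alpha\in(-1/2,1/2)$ of a volatility modulated moving average determines the geometry of its paths. The kernel is smooth and regularly varying at zero. The volatility is only assumed to be progressively measurable with bounded paths, so it may be nowhere continuous and may depend on the past of the driving Brownian motion in any way. We prove that the process has a local time on the set of times where the volatility is non-zero, and that its graph has Hausdorff dimension $3/2-\alpha$ unless the volatility vanishes almost everywhere. Almost every level with positive local time has a level set of dimension $1/2-\alpha$. If the volatility is bounded away from zero, this covers almost every level in the range of the path. We also prove a law of large numbers for level crossings, in $L^1$ over the levels. The words ``almost every'' cannot be removed: for the kernel $x^\alpha$ with $\alpha\neq0$, we construct volatilities arbitrarily close to one for which the zero set has dimension strictly below $1/2-\alpha$ and the zero crossing estimator of $\alpha$ is inconsistent. For $\alpha=0$ no such loss of dimension is possible.
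\end{abstract}

\section{Introduction}
The fractal index $\alpha$ of a stochastic process is used to measure the roughness of surfaces, turbulent flows and financial time series \citep[see][for a survey]{GSP12}. It is defined through second moments. Its geometric meaning comes from the formula $D=\frac32-\alpha$ for the Hausdorff dimension of the graph, and from the companion formula $\frac12-\alpha$ for the level sets. Both are theorems about Gaussian processes \citep{orey70,berman72,adler81}, and \citet{HR94} showed that the link between index and dimension can fail outside that class. \citet{bennedsen16} extends inference on $\alpha$ to non-Gaussian data by \emph{volatility modulation}, with the Brownian semistationary ($\BSS$) process of \citet{BNS09} as the leading model. The fractal properties established in that setting concern moments, power variations and H\"older continuity. They give no lower bound on the Hausdorff dimension.

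This paper asks which of the Gaussian dimension formulas survive volatility modulation when no regularity is imposed on the volatility. The classical route to them goes through local times and rests on bounds for the density of an increment \citep{GH80}. Such bounds are available for equations with smooth coefficients driven by fractional Brownian motion \citep{LO17}. For the processes studied here, the closest work is \citet{friesen24}, who obtains regularity of the occupation measure by freezing the volatility over a short interval. This requires a H\"older condition on the volatility in $L^p(\Omega)$, and the regularity obtained vanishes with the H\"older exponent. Without such a condition an increment need not have a density at all, even when $\alpha=0$ \citep{FK81}. For a semimartingale one can turn to Tanaka's formula or to a time change, but neither is available when $\alpha\ne0$. Estimates of the type of \citet{krylov80}, recently extended to kinetic systems by \citet{HZ26} and \citet{LMM26}, do allow measurable coefficients. However, they bound the \emph{expected} occupation measure, which can have a density even though the occupation measure of every path is singular.

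The main contribution of the paper is to show that local times exist, and that both dimension formulas hold, for every progressively measurable volatility with bounded paths. The kernel is assumed smooth and regularly varying, and the statements concern the times at which the volatility is non-zero. The formula for level sets holds at almost every level with positive local time. When the volatility is bounded away from zero, we show that the local time is positive almost everywhere on the range of the path.

The second contribution is statistical. Under the same assumptions, the normalized number of level crossings of the sampled process converges to a weighted local time, in $L^1$ over the levels. Hence $\alpha$ can be estimated from the crossings of a randomly chosen level with positive local time. Estimators of this kind were proposed for Gaussian processes by \citet{FHW94}.

The final contribution is to show that a \emph{prescribed} level can behave differently. For the kernel $x^\alpha$ with $\alpha\ne0$, we construct a volatility whose square stays within $\eta$ of one and which lowers the dimension of the zero set by at least a constant times $\eta$. Zero crossings then make the process look smoother than it is. This loss of dimension cannot occur for $\alpha=0$.

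Section \ref{sec:setup} gives the assumptions and some examples. Section \ref{sec:main} states the results on local times and dimension, Section \ref{sec:cross} treats level crossings, and Section \ref{sec:exc} the exceptional level. Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Setup}\label{sec:setup}
Let $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfy the usual conditions and carry an $(\F_t)$-Brownian motion $W$. We consider the real-valued process
\begin{align}\label{eq:X}
X_t=X_t^0+\int_0^t g(t-s)\,dM_s,\qquad M_t:=\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],
\end{align}
under the following assumptions.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*,leftmargin=3em]
\item\label{A1} The kernel $g$ is twice continuously differentiable on $(0,\infty)$, and $g(x)=x^\alpha L(x)$, where $\alpha\in(-\frac12,\frac12)$ and $L$ is positive near zero and slowly varying at zero. Moreover, $x|g'(x)|+x^2|g''(x)|\le Cg(x)$ near zero.
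\item\label{A2} The processes $\sigma$ and $b$ are progressively measurable, and almost surely their paths are bounded on $[0,1]$.
\item\label{A3} The process $X^0$ is $\F_0$-measurable. Its paths are continuous and of finite variation on $[0,1]$, and locally Lipschitz on $(0,1]$.
\end{enumerate}
We call $\alpha$ the fractal index and write
\begin{align*}
H:=\alpha+\tfrac12,\qquad v(r):=\int_0^r g(u)^2du,\qquad w(r):=v(r)^{1/2}.
\end{align*}

\begin{remark}
The bound in (\ref{A2}) may be random, and $\sigma$ may vanish. Since $\sigma$ may depend on $W$, the process $X$ need not be conditionally Gaussian.
\end{remark}

The part of $X_t$ that is known at time $t-r$ is, by integration by parts,
\begin{align}\label{eq:Y}
Y_t(r):=X_t^0+\int_0^{t-r}g(t-s)\,dM_s=X_t^0+g(t)M_{t-r}-\int_r^t g'(u)(M_{t-r}-M_{t-u})\,du.
\end{align}
As $M$ is H\"older continuous of every order below $1/2$, the right-hand side extends continuously to $0\le r\le t\le1$. We always use the continuous version $X_t=Y_t(0)$.

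\begin{example}[$\BSS$ process]
The process $X_t=\int_{-\infty}^t g(t-s)\sigma_s\,dW_s$ has the form \eqref{eq:X}, with $X^0_t=\int_{-\infty}^0g(t-s)\sigma_s\,dW_s$. Suppose that (\ref{A1}) holds, that $g,g',g''\in L^2((1,\infty))$ and that $\sup_s\E[\sigma_s^2]<\infty$. The stochastic Fubini theorem and \eqref{eq:kar} below show that $X^0$ is continuously differentiable on $(0,1]$, with $\E|dX^0_t/dt|\le Cw(t)/t$. This is integrable, so (\ref{A3}) holds. The gamma kernel $g(x)=x^\alpha e^{-\lambda x}$, $\lambda>0$, is covered. So is the truncated $\BSS$ process, for which $X^0$ is constant.
\end{example}

\begin{example}[Stochastic Volterra equations]
Let $g$ satisfy (\ref{A1}), and let $X$ be any continuous solution of \eqref{eq:X} with $X^0$ constant, $b_s=b(s,X_s)$ and $\sigma_s=\sigma(s,X_s)$. Then (\ref{A2}) holds whenever the coefficients are Borel and locally bounded. This includes threshold models with discontinuous coefficients, and the Volterra square-root process of the rough Heston model.
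\end{example}

\section{Local times and fractal dimension}\label{sec:main}
We write $|E|$ for Lebesgue measure, and $\dim_H$ and $\dim_B$ for Hausdorff and box dimension. The graph over a set $E$ and the level set at $x$ are
\begin{align*}
\mathrm{Gr}(E):=\{(t,X_t):t\in E\},\qquad \Z(x):=\{t\in[0,1]:X_t=x\}.
\end{align*}
The first theorem provides the local time.

\begin{theorem}\label{th:lt}
Suppose (\ref{A1})--(\ref{A3}) hold. Almost surely, the following is true.
\begin{enumerate}[label=(\roman*)]
\item There is an integrable function $\ell\ge0$ such that, for all Borel $f\ge0$,
\begin{align*}
\int_0^1f(X_t)\ind_{\{\sigma_t\ne0\}}\,dt=\int_\R f(x)\ell(x)\,dx.
\end{align*}
\item If the path of $|\sigma|$ is bounded away from zero on $[0,1]$, then $\ell(x)>0$ for almost every $x\in X([0,1])$.
\end{enumerate}
\end{theorem}

In case (ii), the occupation measure of the path is thus equivalent to Lebesgue measure on its range. The indicator in (i) is needed, as $\sigma=b=0$ with constant $X^0$ shows. The next theorem gives the dimension formulas.

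\begin{theorem}\label{th:dim}
Suppose (\ref{A1})--(\ref{A3}) hold. Almost surely, the following is true.
\begin{enumerate}[label=(\roman*)]
\item For every Borel set $E\subset[0,1]$ with $\int_E\sigma_t^2\,dt>0$,
\begin{align*}
\dim_H\mathrm{Gr}(E)=\dim_B\mathrm{Gr}(E)=\tfrac32-\alpha.
\end{align*}
\item For almost every $x$ with $\ell(x)>0$,
\begin{align*}
\dim_H\Z(x)=\dim_B\Z(x)=\tfrac12-\alpha.
\end{align*}
\end{enumerate}
\end{theorem}

The null set does not depend on $E$, so $E$ may be chosen after the path has been seen.

Let us explain why no regularity of $\sigma$ is needed. At time $t-r$ we forecast $X_t$ by a Gaussian law with mean $Y_t(r)$ and a variance computed from the recent past of $\sigma^2$. As $r\downarrow0$, the forecast of the total variance is revised at a relative rate $B_t(r)$ per unit of $\log r$. Freezing the volatility amounts to asking that $\int_0|B_t(r)|\,dr/r$ be finite, which is a regularity condition. In contrast, $\int_0B_t(r)^2\,dr/r$ is finite for almost every $t$ for \emph{any} bounded $\sigma$, by Plancherel's theorem. We show that this is enough. The effect of the revisions on the occupation density is bounded, path by path, by a small multiple of that density itself.

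\begin{remark}
The principle that square summable perturbations over scales preserve absolute continuity goes back to \citet{kakutani48} and, for elliptic measure, to \citet{FKP91}. It\^o calculus along the forecasts $Y_t(r)$ is used by \citet{VZ19}. Deducing lower bounds on dimension from local times is the method of \citet{berman72}.
\end{remark}

\subsection{Estimating the fractal index from level crossings}\label{sec:cross}
Suppose we only record whether $X_{i/n}$ exceeds a level $x$, for $i=0,\dots,n$. The number of crossings is
\begin{align*}
N_n(x):=\sum_{i=1}^n\big|\ind_{\{X_{i/n}>x\}}-\ind_{\{X_{(i-1)/n}>x\}}\big|.
\end{align*}
By Theorem \ref{th:lt}, there is a function $\ell^\sigma$ with $\int_0^1f(X_t)|\sigma_t|\,dt=\int f(x)\ell^\sigma(x)\,dx$ for all Borel $f\ge0$. The sets $\{\ell^\sigma>0\}$ and $\{\ell>0\}$ agree up to a null set. Put
\begin{align*}
c_\alpha:=\left(\frac{4H}{\pi}\int_0^\infty\big(u^\alpha-(u-1)^\alpha\ind_{\{u>1\}}\big)^2du\right)^{1/2}.
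\end{align*}
Convergence of crossing counts to local time is classical for Gaussian processes and for diffusions \citep{azais90,jacod98}. In our setting it takes the following form.

\begin{theorem}\label{th:cross}
Suppose (\ref{A1})--(\ref{A3}) hold. Then
\begin{align*}
\int_\R\left|\frac{N_n(x)}{n\,w(1/n)}-c_\alpha\ell^\sigma(x)\right|dx\stackrel{P}{\to}0,\qquad n\to\infty.
\end{align*}
\end{theorem}

Since $w$ is regularly varying with index $H$, this suggests the estimator
\begin{align*}
\hat\alpha_n(x):=\frac12-\log_2\frac{N_{2n}(x)}{N_n(x)},
\end{align*}
with $\hat\alpha_n(x):=1/2$ if $N_n(x)=0$. Convergence in $L^1$ implies convergence in measure, which gives the following.

\begin{corollary}\label{cor:est}
Suppose (\ref{A1})--(\ref{A3}) hold, and let the level $U$ have a density and be independent of $(X,\sigma)$. Then $\hat\alpha_n(U)\stackrel{P}{\to}\alpha$ on the event $\{\ell(U)>0\}$. If $|\sigma|$ is bounded away from zero, this event equals $\{\min X<U<\max X\}$ almost surely.
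\end{corollary}

\subsection{An exceptional level}\label{sec:exc}
In practice the level is often fixed in advance, typically at the mean. The next theorem shows that Theorem \ref{th:dim}(ii) and Corollary \ref{cor:est} do not extend to every fixed level in the range.

\begin{theorem}\label{th:exc}
Let $\alpha\in(-\frac12,\frac12)$ with $\alpha\ne0$. There is a constant $c(\alpha)>0$ with the following property. For every $\eta\in(0,\frac12]$ there is a filtered probability space carrying a Brownian motion $W$ and a predictable process $\sigma$, with $1-\eta\le\sigma_t^2\le1+\eta$, such that $X_t=\int_0^t(t-s)^\alpha\sigma_s\,dW_s$ satisfies the following with $\kappa:=c(\alpha)\eta$.
\begin{enumerate}[label=(\roman*)]
\item $\E\int_0^1|X_t|^{-1-\kappa/H}\,dt<\infty$.
\item Almost surely, the upper box dimension of $\Z(0)$, and hence its Hausdorff dimension, is at most $\frac12-\alpha-\kappa$.
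\item The event $\{\min X<0<\max X\}$ has positive probability. On this event, almost surely,
\begin{align*}
\liminf_{J\to\infty}\frac1J\sum_{j=1}^J\hat\alpha_{2^j}(0)\ge\alpha+\kappa,
\end{align*}
and $\hat\alpha_n(0)$ does not converge to $\alpha$ in probability on it.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $\alpha\ne0$ is necessary. For $\alpha=0$ and any such $\sigma$, the process $X$ is a Brownian motion run with a bi-Lipschitz clock, so $\dim_H\Z(0)=1/2$ almost surely.
\end{remark}

The variogram of the process in Theorem \ref{th:exc} is within a factor $1\pm\eta$ of the Gaussian one at all lags. Its graph and almost all of its non-empty level sets have the Gaussian dimensions. The volatility is a limit of feedback rules that react to the shape of the forecast curve $u\mapsto\E[X_{t+u}\mid\F_t]$. For $\alpha=0$ this curve is always flat, whereas for $\alpha\neq0$ it can come close to any continuous shape.

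It is known that controlling the variance of a martingale changes its small ball exponent at \emph{one} given time \citep{GPZ14}. That effect is present for $\alpha=0$, where it leaves the dimension of the zero set unchanged. A closer analogue is the multidimensional example of \citet{GS56}, in which bounded elliptic coefficients change the behavior of a diffusion near a point.

\section{Conclusion and open problems}\label{sec:concl}
Under (\ref{A1})--(\ref{A3}), the fractal index of a volatility modulated process has the same geometric meaning as in the Gaussian case, wherever the volatility is non-zero. It determines the dimension of the graph and of almost every level set charged by the local time. It does not determine the dimension of a prescribed level set. For an estimator based on crossings, a randomly chosen level is therefore safer than a level to which the volatility may react.

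Several questions remain. We have not shown that volatility can \emph{raise} the dimension of a level set, and we do not know how large the set of exceptional levels can be. We prove no continuity or higher integrability of $\ell$, and no rate of convergence in Theorem \ref{th:cross}. Drivers with jumps are not covered.

\appendix
\section{Proofs}
Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the norm of $L^2(\R)$. We write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, and primes on $\varphi_\Sigma$ denote derivatives in the space variable.

We use Karamata's theorem and Potter's bounds \citep[Theorems 1.5.11 and 1.5.6]{BGT}. The function $w$ is regularly varying at zero with index $H\in(0,1)$, and $rv'(r)/v(r)\to2H$. Fix a dyadic $r_0\le1/4$ such that $rv'(r)/v(r)\ge H$ on $(0,r_0]$. By (\ref{A1}),
\begin{align}
&|g^{(j)}(r)|\le Cw(r)r^{-1/2-j},\qquad j=0,1,2,\quad 0<r\le4,\label{eq:gb}\\
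&\int_r^4g'(u)^2du\le C\frac{v(r)}{r^2},\qquad \int_0^r|g(u)|v(u)^{-3/4}du\le C\Big(\frac{r}{w(r)}\Big)^{1/2},\qquad 0<r\le1.\label{eq:kar}
\end{align}
Both bounds in \eqref{eq:kar} use $H<1$.

In proving Theorems \ref{th:lt}--\ref{th:cross} we may assume that $|\sigma|$, $|b|$ and the total variation of $X^0$ are bounded by a constant $\Lambda\geq 1$. Indeed, replace $\sigma_s$, $b_s$ and $X^0$ by zero where these bounds fail. By the local property of stochastic integrals and \eqref{eq:Y}, this changes nothing on an event whose probability tends to one as $\Lambda\to\infty$. For Theorem \ref{th:lt}(ii) we may likewise assume $1/\Lambda\le|\sigma|\le\Lambda$, by replacing $\sigma_s$ by one where this fails.

By \eqref{eq:kar} and the Burkholder--Davis--Gundy (BDG) inequality, $\tilde X:=X-X^0$ then satisfies
\begin{align}\label{eq:mom}
\E|\tilde X_{t+h}-\tilde X_t|^p\le C_p\,w(h)^p,\qquad p\ge1.
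\end{align}
In particular, $\tilde X$ is H\"older continuous of every order below $H$.

\subsection{The basic estimate}
Put $a_s:=\sigma_s^2$ on $[0,1]$ and $a_s:=0$ elsewhere. Fix $\lambda\in(1,2]$ and a smooth non-increasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[\lambda,\infty)$. Let $\rho:=-\chi'$. For $r\le r_0$, define
\begin{align*}
&A_t(r):=\int\rho(y)a_{t-ry}\,dy,\qquad V(r):=\int_0^\infty\chi(u/r)g(u)^2du,\\
&\Sigma_t(r):=A_t(r)V(r)-\int_r^\infty\chi(u/r)g(u)^2a_{t-u}\,du.
\end{align*}
This is our forecast of the variance of $X_t-Y_t(r)$. It depends only on the values of $a$ on $[t-2r,t-r]$, and it equals $av(r)$ if $a$ is constant there.

\begin{lemma}\label{lem:sig}
\begin{enumerate}[label=(\roman*)]
\item The map $r\mapsto\Sigma_t(r)$ is locally Lipschitz, and for almost every $r$,
\begin{align*}
\partial_r\Sigma_t(r)=g(r)^2a_{t-r}+B_t(r)\frac{v(r)}r.
\end{align*}
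Here $B$ is bounded and continuous, $B_t(r)$ is $\F_{t-r}$-measurable, and for every interval $I$ of length $R\le r_0$,
\begin{align}\label{eq:carl}
\int_I\int_0^RB_t(r)^2\,\frac{dr}r\,dt\le CR.
\end{align}
\item At every Lebesgue point $t$ of $a$, we have $\Sigma_t(r)/v(r)\to a_t$ as $r\downarrow0$.
\item If $|\sigma|\ge1/\Lambda$ and $\lambda$ is close enough to one, then $c\le\Sigma_t(r)/v(r)\le C$ whenever $2r\le t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives the formula in (i), with $B_t(r)=\int\psi_r(y)a_{t-ry}\,dy$ and
\begin{align*}
v(r)\psi_r(y)=-V(r)\,(y\rho(y))'+rV'(r)\rho(y)-y\rho(y)\,rg(ry)^2.
\end{align*}
Since $\int\rho=1$ and $rV'(r)=\int y\rho(y)\,rg(ry)^2dy$, we have $\int\psi_r=0$. The function $\psi_r$ is supported in $[1,2]$. By \eqref{eq:gb}, it is bounded in $C^1$, uniformly in $r$. Its Fourier transform therefore satisfies $|\hat\psi_r(z)|\le C\min(|z|,|z|^{-1})$, so that $\sup_z\int_0^{r_0}|\hat\psi_r(rz)|^2dr/r<\infty$. The left-hand side of \eqref{eq:carl} involves $a$ only on an interval $I'$ of length $3R$. By Plancherel's theorem it is at most $C\int_{I'}a_s^2\,ds\le CR$.

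For (ii), write
\begin{align*}
\Sigma_t(r)=A_t(r)v(r)+\int_r^{2r}\chi(u/r)g(u)^2\big(A_t(r)-a_{t-u}\big)du,
\end{align*}
and use $g(u)^2\le Cv(r)/r$ on $[r,2r]$. The same bound gives (iii), because
\begin{align*}
\big(\Lambda^{-2}-C\Lambda^2(\lambda-1)\big)v(r)\le\Sigma_t(r)\le\Lambda^2v(2r),
\end{align*}
with $C$ independent of $\lambda$.
\end{proof}

The next lemma is a version of the $L^2$ bound for the Littlewood--Paley $g^*$-function \citep[Chapter IV]{stein70}.

\begin{lemma}\label{lem:sq}
Let $K\ge1$ and $f\in L^2(\R)$. There are functions $F_r\ge0$, $r\le r_0$, such that
\begin{align*}
v(r)\,|\varphi_\Sigma''*f(y)|\le C_K\Big(1+\frac{|x-y|^2}{v(r)}\Big)^{1/2}F_r(x)
\end{align*}
for all $x,y\in\R$ and $\Sigma\in[v(r)/K,Kv(r)]$, and such that $\mathcal Gf:=(\int_0^{r_0}F_r^2\,dr/r)^{1/2}$ satisfies $\|\mathcal Gf\|\le C_K\|f\|$.
\end{lemma}

\begin{proof}
Write $v=v(r)$ and put
\begin{align*}
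h_r:=v\,\varphi''_{v/(2K)}*f,\qquad F_r(x)^2:=\int\frac{v^{-1/2}\,h_r(z)^2}{1+|x-z|^2/v}\,dz.
\end{align*}
We have $v\,\varphi_\Sigma''*f=\varphi_{\Sigma'}*h_r$, where $\Sigma'=\Sigma-v/(2K)\in[v/(2K),Kv]$. Moreover,
\begin{align*}
\varphi_{\Sigma'}(y-z)\le\frac{C_Kv^{-1/2}}{1+|y-z|^2/v}\le2C_Kv^{-1/2}\,\frac{1+|x-y|^2/v}{1+|x-z|^2/v}.
\end{align*}
Jensen's inequality gives the first claim. Next, $\|F_r\|^2=\pi\|h_r\|^2$ and $dr/r\le H^{-1}dv/v$. The second claim thus follows from Plancherel's theorem and $\int_0^\infty(vz^2)^2e^{-vz^2/(2K)}dv/v=4K^2$ for $z\neq0$.
\end{proof}

For $0<r\le R\le r_0$ and $t\in[R,1]$, let
\begin{align*}
S_t^R(r):=\int_r^RB_t(q)^2\Big(1+\sup_{r\le p\le q}\frac{|Y_t(p)-Y_t(q)|^2}{v(q)}\Big)\frac{dq}q.
\end{align*}
This is $\F_{t-r}$-measurable and continuous in $r$, and it increases to a limit $S^R_t(0)$ as $r\downarrow0$. By Doob's inequality, the supremum has conditional expectation at most $C$ given $\F_{t-q}$. Hence \eqref{eq:carl} gives, for every interval $I\subset[R,1]$ of length $R$,
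\begin{align}\label{eq:ES}
\E\Big[\int_IS_t^R(0)\,dt\,\Big|\,\F_0\Big]\le CR.
\end{align}
Define the random set of good times
\begin{align*}
G_{K,R}:=\big\{t\in[R,1]:\ S_t^R(0)\le K\ \text{ and }\ K^{-1}<\Sigma_t(r)/v(r)<K\text{ for all }r\in(0,R]\big\}.
\end{align*}
It grows as $K$ increases and as $R$ decreases. By \eqref{eq:ES} and Lemma \ref{lem:sig}(ii), almost surely,
\begin{align}\label{eq:exh}
\text{almost every $t$ with $\sigma_t\ne0$ lies in $G_{K,R}$ for some integer $K$ and dyadic $R$.}
\end{align}

\begin{proposition}\label{prop:key}
Let $K>1$, and let $I\subset[R,1]$ be an interval of length $R\le r_0$. Almost surely, the image under $X$ of Lebesgue measure on $I\cap G_{K,R}$ has a density $\ell_I$, and
\begin{align*}
\E\big[\|\ell_I\|^2\,\big|\,\F_0\big]\le C\frac{R^2}{w(R)}.
\end{align*}
The constant depends only on $K$, $g$, $\chi$ and the bounds on $\sigma$ and $b$. Here and in \eqref{eq:ES}, $X^0$ may be any continuous $\F_0$-measurable process.
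\end{proposition}

\begin{proof}
Write $S=S^R$. Fix $\delta\in(0,R)$, and let $\varepsilon>0$ be chosen below.

\emph{Step 1: Stopping.} Let $J$ be the set of $t\in I$ with $K^{-1}<\Sigma_t(R)/v(R)<K$. Then $\{t\in J\}\in\F_{t-R}$. For $k=0,1,\dots$, let $\theta_t^k$ be the largest $r\in[\delta,R]$ at which
\begin{align*}
S_t(r)\ge k\varepsilon\qquad\text{or}\qquad\Sigma_t(r)/v(r)\notin(K^{-1},K),
\end{align*}
and let $\theta_t^k:=\delta$ if there is no such $r$. Then $R=\theta_t^0\ge\theta_t^1\ge\cdots$, and each $t-\theta_t^k$ is a stopping time. For $t\in J$, we have $\Sigma_t(r)/v(r)\in[K^{-1},K]$ on $[\theta_t^k,R]$, and
\begin{align}\label{eq:eps}
\int_{\theta_t^{k+1}}^{\theta_t^k}B_t(r)^2\Big(1+\frac{|Y_t(r)-Y_t(\theta_t^{k+1})|^2}{v(r)}\Big)\frac{dr}r\le S_t(\theta_t^{k+1})-S_t(\theta_t^k)\le\varepsilon.
\end{align}
Define the approximate occupation densities
\begin{align*}
\ell^k(x):=\int_J\varphi_{\Sigma_t(\theta_t^k)}\big(x-Y_t(\theta_t^k)\big)\,dt.
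\end{align*}
Since $\|\varphi_\Sigma\|=C\Sigma^{-1/4}$, all the norms $\|\ell^k\|$ are finite, and $\|\ell^0\|^2\le CR^2/w(R)$.

\emph{Step 2: It\^o's formula.} Fix $t$ and $x$, and apply It\^o's formula to $\varphi_{\Sigma_t(t-s)}(x-Y_t(t-s))$ for $s$ between $t-\theta_t^k$ and $t-\theta_t^{k+1}$. We have $\partial_\Sigma\varphi_\Sigma=\frac12\varphi_\Sigma''$. The term $g(r)^2a_{t-r}$ in Lemma \ref{lem:sig}(i) therefore cancels the contribution of the quadratic variation of $Y$. Now integrate over $t\in J$. All integrands are bounded because $r\ge\delta$, so the stochastic Fubini theorem applies. Almost surely, for almost every $x$,
\begin{align*}
\ell^{k+1}(x)=\ell^k(x)-D^k(x)-\mathcal M^k(x),\qquad \mathcal M^k(x):=\int_0^1\Psi_s^k(x)\,dM_s,
\end{align*}
where
\begin{align*}
D^k(x)&:=\frac12\int_J\int_{\theta_t^{k+1}}^{\theta_t^k}B_t(r)\,v(r)\,\varphi''_{\Sigma_t(r)}\big(x-Y_t(r)\big)\frac{dr}r\,dt,\\
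\Psi_s^k(x)&:=\int_J\ind_{\{\theta_t^{k+1}\le t-s<\theta_t^k\}}\,g(t-s)\,\varphi'_{\Sigma_t(t-s)}\big(x-Y_t(t-s)\big)\,dt.
\end{align*}
The process $\Psi^k$ is predictable and vanishes outside a deterministic interval of length $2R$. Since $\|\varphi_\Sigma'\|=C\Sigma^{-3/4}$, \eqref{eq:kar} gives $\|\Psi_s^k\|^2\le CR/w(R)$. The It\^o isometry, and the Cauchy--Schwarz inequality for the drift, yield
\begin{align}\label{eq:mart}
\E\big[\|\mathcal M^k\|^2\,\big|\,\F_0\big]\le CR^2/w(R).
\end{align}

\emph{Step 3: A pathwise bound for $D^k$.} Fix the sample point and let $f\in L^2(\R)$. Let $t\in J$, and let $x$ satisfy $|x-Y_t(\theta_t^{k+1})|^2\le\Sigma_t(\theta_t^{k+1})$. The last quantity is at most $Kv(r)$ for $r\ge\theta_t^{k+1}$. Lemma \ref{lem:sq}, the Cauchy--Schwarz inequality and \eqref{eq:eps} therefore give
\begin{align*}
\int_{\theta_t^{k+1}}^{\theta_t^k}|B_t(r)|\,v(r)\,\big|\varphi''_{\Sigma_t(r)}*f(Y_t(r))\big|\frac{dr}r\le C_K\sqrt\varepsilon\,\mathcal Gf(x).
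\end{align*}
These $x$ carry more than half of the mass of the density $\varphi_{\Sigma_t(\theta_t^{k+1})}(x-Y_t(\theta_t^{k+1}))$. Integrating against this density, and then over $t\in J$, we obtain
\begin{align*}
\Big|\int D^k(x)f(x)\,dx\Big|\le C_K\sqrt\varepsilon\int\mathcal Gf(x)\,\ell^{k+1}(x)\,dx\le C_K'\sqrt\varepsilon\,\|f\|\,\|\ell^{k+1}\|.
\end{align*}
Choose $\varepsilon$ such that $C_K'\sqrt\varepsilon=1/2$. Then $\|D^k\|\le\frac12\|\ell^{k+1}\|$, and hence
\begin{align*}
\|\ell^{k+1}\|\le2\|\ell^k\|+2\|\mathcal M^k\|.
\end{align*}
Let $k_0:=\lfloor K/\varepsilon\rfloor+1$. Iterating and using \eqref{eq:mart}, we get $\E[\|\ell^{k_0}\|^2\mid\F_0]\le CR^2/w(R)$, uniformly in $\delta$.

\emph{Step 4: The limit.} If $t\in I\cap G_{K,R}$, then $t\in J$ and $\theta_t^{k_0}=\delta$. Let $\delta\downarrow0$ along a sequence. Since $Y_t(\delta)\to X_t$ and $\Sigma_t(\delta)\to0$, every continuous $f\ge0$ with compact support satisfies
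\begin{align*}
\int_{I\cap G_{K,R}}f(X_t)\,dt\le\liminf_{\delta\downarrow0}\int f(x)\ell^{k_0}(x)\,dx\le\|f\|\liminf_{\delta\downarrow0}\|\ell^{k_0}\|.
\end{align*}
Fatou's lemma and the Riesz representation theorem complete the proof.
\end{proof}

\subsection{Proofs related to local times and dimension}
\begin{proof}[Proof of Theorem \ref{th:lt}(i)]
Combine \eqref{eq:exh} with Proposition \ref{prop:key}, applied to all integers $K\geq2$ and all dyadic intervals. The density can be chosen jointly measurable in $x$ and the sample point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}]
Let $\mathcal D_n$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-n}$.

\emph{Upper bounds.} By \eqref{eq:mom} and (\ref{A3}), almost surely $\sum_{I\in\mathcal D_n}|X(I)|=O(2^{n(1-\beta)})$ for every $\beta<H$. The graph is covered by $\sum_{I\in\mathcal D_n}(2^n|X(I)|+2)$ squares of side $2^{-n}$, so its upper box dimension is at most $2-H$. Let $m_n(x)$ be the number of $I\in\mathcal D_n$ that meet $\Z(x)$. Then $\int m_n(x)\,dx=\sum_I|X(I)|$. Hence $\sum_n2^{-n(1-\beta)}m_n(x)<\infty$ for every $\beta<H$ and almost every $x$. For such $x$, the upper box dimension of $\Z(x)$ is at most $1-H$.

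\emph{Lower bounds.} Fix an integer $K\geq2$ and a dyadic $R$, and let $G=G_{K,R}$. The image under $X$ of Lebesgue measure on $G$ is absolutely continuous. We can therefore disintegrate
\begin{align*}
|E\cap G|=\int\mu_x(E)\,dx,\qquad E\subset[0,1]\text{ Borel},
\end{align*}
where $\mu_x$ is a finite measure carried by $\Z(x)$. If $2^{-n}\le R$, then $G\subset G_{K,2^{-n}}\cap[R,1]$, and Proposition \ref{prop:key} gives
\begin{align*}
\E\int\sum_{I\in\mathcal D_n}\mu_x(I)^2\,dx\le C\frac{2^{-n}}{w(2^{-n})}.
\end{align*}
Let $I_n(t)\in\mathcal D_n$ contain $t$. It follows that almost surely, for almost every $x$ and all $\beta<1-H$,
\begin{align*}
\int\sum_n2^{n\beta}\mu_x(I_n(t))\,\mu_x(dt)=\sum_n2^{n\beta}\sum_{I\in\mathcal D_n}\mu_x(I)^2<\infty.
\end{align*}
For such $x$, we have $\mu_x(I_n(t))=O(2^{-n\beta})$ for $\mu_x$-almost every $t$. By the mass distribution principle, every Borel set of positive $\mu_x$-measure has Hausdorff dimension at least $1-H$.

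By \eqref{eq:exh}, for almost every $x$ with $\ell(x)>0$ we have $\mu_x\ne0$ for some $(K,R)$. This proves (ii). If $\int_E\sigma_t^2dt>0$, choose $(K,R)$ with $|E\cap G|>0$. Then $\mu_x(E)>0$, and so $\dim_H(E\cap\Z(x))\ge1-H$, for a set of levels $x$ of positive measure. Marstrand's slicing theorem states that almost every horizontal section of a planar Borel set $F$ has Hausdorff dimension at most $\max(0,\dim_HF-1)$ \citep[Chapter 7]{falconer90}. Hence $\dim_H\mathrm{Gr}(E)\ge2-H$.
\end{proof}

To prove positivity of $\ell$, we restart the process when it hits a level. The past of the path is atypical at such a time, and we control it by the following lemma.

\begin{lemma}\label{lem:slow}
Let $m_k(t):=2^{k/2}\sup\{|M_t-M_s|:s\in[0,1],\ |t-s|\le2^{-k}\}$. Almost surely,
\begin{align*}
\sup_{t\in[0,1]}\sum_{k=0}^Jm_k(t)=O(J),\qquad J\to\infty.
\end{align*}
\end{lemma}

\begin{proof}
The drift contributes $O(1)$. The martingale part of $M$ is $\Lambda$ times a Brownian motion $\tilde W$ run with a $1$-Lipschitz clock. Take $\tilde W$ two-sided. It suffices to bound, uniformly over $t\in2^{-J}\mathbb Z\cap[0,1]$,
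\begin{align*}
F_{J,t}:=\sum_{k=0}^J2^{k/2}\sup_{|h|\le2^{1-k}}|\tilde W_{t+h}-\tilde W_t|.
\end{align*}
This variable has mean $O(J)$. Its Lipschitz constant in the Cameron--Martin norm is at most $\|\sum_{k\le J}2^{k/2}\ind_{[-2^{1-k},2^{1-k}]}\|=O(\sqrt J)$. Gaussian concentration gives $\PP(F_{J,t}>CJ)\le4^{-J}$ for large $C$. A union bound and the Borel--Cantelli lemma conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lt}(ii)]
Assume $1/\Lambda\le|\sigma|\le\Lambda$, and choose $\lambda$ as in Lemma \ref{lem:sig}(iii). Extend $X$ to $[0,2]$ by taking $\sigma=1$, $b=0$ and $X^0$ constant after time one. Fix $x$, and let $\tau$ be the minimum of one and the first time at which $X=x$. By \eqref{eq:Y}, the process $h\mapsto X_{\tau+h}$ has the form \eqref{eq:X} in the filtration $(\F_{\tau+h})$, with initial curve $\hat X_h^0:=Y_{\tau+h}(h)$. Put
\begin{align*}
\Theta(R):=\sup_{2R\le h\le3R}|\hat X_h^0-X_\tau|/w(R),
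\end{align*}
which is $\F_\tau$-measurable.

\emph{Step 1: $\liminf_j\Theta(2^{-j})<\infty$ on $\{\tau>0\}$.} By \eqref{eq:Y},
\begin{align*}
\hat X_h^0-X_\tau=X^0_{\tau+h}-X^0_\tau+\big(g(\tau+h)-g(\tau)\big)M_\tau-\int_0^\tau\big(g'(u+h)-g'(u)\big)(M_\tau-M_{\tau-u})\,du.
\end{align*}
Let $R=2^{-j}$ and $h\in[2R,3R]$. The terms outside the integral are $O(R)=o(w(R))$. By \eqref{eq:gb}, the range $2^{-k-1}<u\le2^{-k}$ contributes at most $Cw(2^{-k})m_k(\tau)$ if $k\ge j$, and at most $C2^{k-j}w(2^{-k})m_k(\tau)$ if $k<j$. Potter's bounds give
\begin{align*}
\Theta(2^{-j})\le o(1)+C\sum_{k\ge0}2^{-c|k-j|}m_k(\tau).
\end{align*}
Lemma \ref{lem:slow}, which also implies $m_k(\tau)=O(k)$, shows that $\sum_{j=2}^J\Theta(2^{-j})=O(J)$. This proves the claim.

\emph{Step 2: The local time charges a fixed fraction of a neighborhood.} Fix $\epsilon>0$. We apply \eqref{eq:ES} and Lemma \ref{lem:sig}(iii) to the shifted process and $I=[2R,3R]$. We also have $\E[|X_{\tau+h}-\hat X^0_h|^2\mid\F_\tau]\le Cv(R)$ for $h\in I$. By Markov's inequality there is a $K$, independent of $R$, such that
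\begin{align*}
G':=\{h\in I\cap G_{K,R}:|X_{\tau+h}-\hat X_h^0|\le Kw(R)\}
\end{align*}
has measure at least $R/2$ with conditional probability at least $1-\epsilon$. By Proposition \ref{prop:key}, the occupation density $\ell'$ of the shifted process over $G'$ satisfies $\|\ell'\|^2\le C_\epsilon R^2/w(R)$ with conditional probability at least $1-\epsilon$. When both events occur, the Cauchy--Schwarz inequality gives $|\{\ell'>0\}|\ge|G'|^2/\|\ell'\|^2\ge c_\epsilon w(R)$. If also $\tau+3R\le1$, then $X_\tau=x$ and $\ell'\le\ell$, so
\begin{align}\label{eq:dens}
\big|\{y:\ell(y)>0,\ |y-x|\le(K+\Theta(R))w(R)\}\big|\ge c_\epsilon w(R).
\end{align}

\emph{Step 3.} On $\{0<\tau<1\}$, Step 1 provides $\F_\tau$-measurable dyadic scales $R_n\downarrow0$ along which $\Theta$ is bounded. With conditional probability at least $1-2\epsilon$, \eqref{eq:dens} holds for infinitely many $R_n$. As $\epsilon$ is arbitrary, the set $\{\ell>0\}$ has positive upper density at $x$, almost surely on $\{0<\tau<1\}$. By Fubini's theorem, almost surely this is true for almost every $x\in X([0,1])$. By Lebesgue's density theorem, almost every such $x$ belongs to $\{\ell>0\}$.
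\end{proof}

\subsection{Proofs related to level crossings}
\begin{proof}[Proof of Theorem \ref{th:cross}]
Write $w_n:=w(1/n)$, so that $nw_n\to\infty$. Let $\langle y,z\rangle$ denote the interval with endpoints $y$ and $z$, and put
\begin{align*}
\zeta_i(x):=\frac1{w_n}\ind_{\langle X_{(i-1)/n},X_{i/n}\rangle}(x)-c_\alpha n\int_{(i-1)/n}^{i/n}|\sigma_t|\,\varphi_{w_n^2}(x-X_t)\,dt.
\end{align*}
Then $n^{-1}\sum_i\zeta_i=N_n/(nw_n)-c_\alpha\varphi_{w_n^2}*\ell^\sigma$ almost everywhere, and $\varphi_{w_n^2}*\ell^\sigma\to\ell^\sigma$ in $L^1$. Since the path of $X$ is bounded, it suffices to show that $n^{-1}\sum_i\zeta_i\to0$ in $L^1([-A,A])$, in probability, for every $A$.

Fix an integer $m\ge2$, and let $s_i:=(i-m)/n$. By \eqref{eq:mom} and the bound on the variation of $X^0$, the terms $i\le m$ are negligible, and $\sum_i\E\|\zeta_i\|^2\le Cn/w_n$. The variables $\zeta_i-\E[\zeta_i\mid\F_{s_i}]$ are orthogonal at lags of $m$ or more. Hence
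\begin{align*}
\E\Big\|\frac1n\sum_{i>m}\big(\zeta_i-\E[\zeta_i\mid\F_{s_i}]\big)\Big\|^2\le\frac{Cm}{nw_n}\to0.
\end{align*}
It remains to prove
\begin{align}\label{eq:cm}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i>m}\E\big\|\E[\zeta_i\mid\F_{s_i}]\big\|_{L^1}=0.
\end{align}

\emph{Step 1: Gaussian approximation.} Let $\bar\sigma_i:=n\int_{s_i-1/n}^{s_i}\sigma_s\,ds$. Then
\begin{align}\label{eq:sbar}
\frac1n\sum_{i>m}\E\int_0^m|\sigma_{s_i+q/n}-\bar\sigma_i|^2dq\to0,\qquad n\to\infty.
\end{align}
Indeed, pathwise this is clear for continuous $\sigma$, it extends by density in $L^2([0,1])$, and dominated convergence applies. Let $W^i_q:=\sqrt n(W_{s_i+q/n}-W_{s_i})$ and $G_i(y):=\sqrt{2H}\int_0^y(y-q)^\alpha dW_q^i$. For $y\in[m-1,m]$, define $e_i(y)$ by
\begin{align*}
X_{s_i+y/n}=Y_{i/n}(m/n)+w_n\big(\bar\sigma_iG_i(y)+e_i(y)\big).
\end{align*}
We claim that, with $C$ independent of $m$,
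\begin{align}\label{eq:err}
\limsup_{n\to\infty}\ \sup_{y}\ \frac1n\sum_{i>m}\E|e_i(y)|\le Cm^{H-1}.
\end{align}
The increments of $X^0$ contribute $O(1/(nw_n))$. By \eqref{eq:kar}, the term
\begin{align*}
\int_0^{s_i}\big(g(s_i+y/n-s)-g(i/n-s)\big)dM_s
\end{align*}
has $L^2(\Omega)$-norm at most $Cw(m/n)/m$, and so contributes $Cm^{H-1}$. The drift after time $s_i$ contributes $O(n^{-1/2})$. The remaining part of $e_i(y)$ is
\begin{align*}
\int_0^y\big(g_n(y-q)\sigma_{s_i+q/n}-\sqrt{2H}(y-q)^\alpha\bar\sigma_i\big)dW_q^i,\qquad g_n(u):=\frac{g(u/n)}{\sqrt n\,w_n}.
\end{align*}
Here $g_n(u)\to\sqrt{2H}u^\alpha$ pointwise and the $L^2([0,m])$-norms converge, so the convergence holds in $L^2([0,m])$. Since $\sigma$ is bounded and $u^{2\alpha}$ is integrable, \eqref{eq:sbar} shows that this part contributes $o(1)$, uniformly in $y$. This proves \eqref{eq:err}.

Now replace $\sigma_t$ by $\bar\sigma_i$ and $e_i$ by zero in the definition of $\zeta_i$. The change in $L^1(\R)$ is at most
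\begin{align*}
|e_i(m-1)|+|e_i(m)|+C\int_{m-1}^m\big(|e_i(y)|+|\sigma_{s_i+y/n}-\bar\sigma_i|\big)dy.
\end{align*}
The process $G_i$ is independent of $\F_{s_i}$. After the replacement, the conditional expectation therefore has $L^1$-norm $\epsilon_m(\bar\sigma_i)$, where, for a copy $G$ of $G_i$,
\begin{align*}
\epsilon_m(z):=\int\Big|\PP\big(x\in\langle zG(m-1),zG(m)\rangle\big)-c_\alpha|z|\int_{m-1}^m\varphi_{1+z^2y^{2H}}(x)\,dy\Big|\,dx.
\end{align*}

\emph{Step 2: $\sup_{|z|\le\Lambda}\epsilon_m(z)\to0$.} Let $\Delta:=G(m)-G(m-1)$. As $m\to\infty$, we have $\E|\Delta|\to c_\alpha$ and
\begin{align*}
2\,\mathrm{Cov}(G(m-1),\Delta)=m^{2H}-(m-1)^{2H}-\mathrm{Var}(\Delta)=o(m^H).
\end{align*}
For $z\ne0$, let $p_\Delta$ be the conditional density of $zG(m-1)$ given $\Delta$. It is Gaussian, with mean $z\Delta\cdot o(m^H)$ and variance $z^2m^{2H}(1+o(1))$. Hence $\|p_\Delta(\cdot-u)-\varphi_{z^2m^{2H}}\|_{L^1}\le o(1)(1+|\Delta|)$ for $|u|\le|z\Delta|$. The probability in the definition of $\epsilon_m$ equals $\E\int_{\langle0,z\Delta\rangle}p_\Delta(x-u)\,du$. Both terms in that definition are thus within $o(1)$ of $c_\alpha|z|\varphi_{z^2m^{2H}}$ in $L^1$, uniformly for $|z|$ in compact subsets of $(0,\infty)$. Since also $\epsilon_m(z)\le C|z|$, the claim follows, and with it \eqref{eq:cm}.
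\end{proof}

\subsection{Proofs related to the exceptional level}
In this subsection $g(u)=u^\alpha$ with $\alpha\ne0$, and $X^0=b=0$. Thus $v(u)=u^{2H}/(2H)$. We work on $[0,\infty)$ and call $M=\int\sigma\,dW$ \emph{admissible} if $\frac12\le\sigma^2\le\frac32$. We set $\F_s=\F_0$ and $M_s=0$ for $s\le0$, so that $Y_t(r)=0$ for $r\ge t$. The forecast curve
\begin{align*}
\xi_t(u):=Y_{t+u}(u)=\int_0^t(t+u-s)^\alpha dM_s
\end{align*}
is continuous in $u\geq0$ and smooth in $u>0$, with $\xi_t(0)=X_t$. The assumption $\alpha\ne0$ is used only in the following lemma.

\begin{lemma}\label{lem:steer}
Let $y_0,\epsilon>0$, and let $\mathcal K\subset C([0,y_0])$ be compact. There is a $c>0$ such that, for every admissible $M$ and every $\F_0$-measurable $\zeta$ with values in $\mathcal K$,
\begin{align*}
\PP\Big(\sup_{0\le y\le y_0}\Big|\int_0^1(1+y-s)^\alpha dM_s-\zeta(y)\Big|\le\epsilon\ \Big|\ \F_0\Big)\ge c.
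\end{align*}
\end{lemma}

\begin{proof}
The functions $y\mapsto\int_0^1(1+y-s)^\alpha h(s)\,ds$, with $h$ bounded, are dense in $C([0,y_0])$. To see this, let a signed measure $\mu$ annihilate them. The analytic function $q\mapsto\int(q+y)^\alpha\mu(dy)$ then vanishes on $(0,1)$, and so on $(0,\infty)$. Expanding it at infinity gives $\binom\alpha j\int y^j\mu(dy)=0$ for all $j\ge0$. None of these binomial coefficients is zero, so $\mu=0$.

By compactness, it is enough to treat a single deterministic $\zeta$ of this form. Let $\mathbb Q$ have as its density the stochastic exponential of $\int(h/\sigma)\,dW$ at time one. Under $\mathbb Q$, the process $M-\int h\,ds$ is admissible. The density has conditional second moment at most $\exp(2\int h^2)$, so $\PP(\cdot\mid\F_0)\ge c\,\mathbb Q(\cdot\mid\F_0)^2$. We may therefore assume $\zeta=0$.

Split the integral at $1-q_0$. Bounding a supremum by the value at zero plus the integral of the derivative, we get
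\begin{align*}
\E\Big[\sup_y\Big|\int_{1-q_0}^1(1+y-s)^\alpha dM_s\Big|\ \Big|\ \F_{1-q_0}\Big]\le Cq_0^H+C\int_0^{y_0}\Big(\int_0^{q_0}(y+q)^{2\alpha-2}dq\Big)^{1/2}dy.
\end{align*}
The last integrand is at most $Cy^{H-1}$, so the right-hand side is below $\epsilon/4$ for small $q_0$. This supremum is then at most $\epsilon/2$ with conditional probability at least $1/2$. By integration by parts, the integral over $[0,1-q_0]$ is bounded by $C(q_0)\sup_{s\le1-q_0}|M_s|$, uniformly in $y$. By a time change, this is at most $\epsilon/2$ with conditional probability bounded away from zero.
\end{proof}

Let $0<\kappa\le\kappa_0:=\frac12\min(H,1-H)$ and $\delta\in(0,1)$. In the rest of the proof, constants depend only on $\alpha$. In particular, they do not depend on $\kappa$, $\delta$, $\eta$ or $M$. With $\chi$ as before and $\lambda=2$, put
\begin{align*}
\vartheta(u):=u^{-\kappa}\big(1-\chi(2u/\delta)\big)\chi(u),\qquad T_t:=\int_0^\infty\vartheta(u)\,u^{2\alpha}\varphi''_{v(u)}(\xi_t(u))\,du.
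\end{align*}
The weight $\vartheta$ is supported in $[\delta/2,2]$ and equals $u^{-\kappa}$ on $[\delta,1]$. For a non-negative random function $F$ of $(t,r)$, write
\begin{align*}
\nu(F):=\E\int_0^\infty\int_\delta^\infty F(t,r)\,r^{-H-\kappa}\,\frac{dr}r\,e^{-t}dt.
\end{align*}
We identify events with their indicators. A change of variables gives
\begin{align}\label{eq:shift}
\nu\big(F(t,2^jr)\big)\le2^{j(H+\kappa)}\nu(F),\qquad j\ge0.
\end{align}
Finally, let
\begin{align*}
k_r(x):=(1+|x|/r^H)^{-3},\qquad Q:=\nu\big(k_r(X_t)\big)<\infty.
\end{align*}
Since $k_r(x)\ge1/8$ for $|x|\le r^H$,
\begin{align}\label{eq:Qlow}
\E\int_0^1\big(|X_t|\vee\delta^H\big)^{-1-\kappa/H}dt\le CQ.
\end{align}
We shall also use that, if $Z\ge0$ and $\E[Z^2\mid\F_{t-r}]\le1$, then
\begin{align}\label{eq:comp}
\E[k_r(X_t)Z]\le C\,\E[k_r(Y_t(r))]\le C'\,\E[k_r(X_t)].
\end{align}
Indeed, the ratio $k_r(X_t)/k_r(Y_t(r))$ lies between $\Pi^{-3}$ and $\Pi^3$, where $\Pi:=1+|X_t-Y_t(r)|/r^H$. By the BDG inequality, $\Pi$ has bounded conditional moments of all orders given $\F_{t-r}$. Now apply the conditional Cauchy--Schwarz and Jensen inequalities.

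\begin{lemma}\label{lem:coer}
For every admissible $M$, we have $Q\le C+C\,\E\int_0^\infty|T_t|e^{-t}dt$.
\end{lemma}

\begin{proof}
\emph{Step 1: A shape for which $|T|$ is large.} Let $y_0:=4^{1/H}$, suppose $\delta\le r\le1/y_0$, and put $\zeta(y):=r^{-H}\xi_t(ry)$. By scaling,
\begin{align*}
r^{H+\kappa}T_t=\int_0^\infty r^\kappa\vartheta(ry)\,y^{2\alpha}\varphi''_{v(y)}(\zeta(y))\,dy.
\end{align*}
Here $0\le r^\kappa\vartheta(ry)\le y^{-\kappa}$, with equality on the right for $y\in[1,y_0]$. Also, for a constant $c_0>0$ and all $z$,
\begin{align*}
y^{2\alpha}|\varphi''_{v(y)}(z)|\le-y^{2\alpha}\varphi''_{v(y)}(0)=c_0y^{-1-H}.
\end{align*}
If $\zeta=0$ on $[1,y_0]$, then, whatever its values beyond $y_0$, the integral over $[1,\infty)$ is at most
\begin{align*}
-c_0\,\frac{1-2y_0^{-H-\kappa}}{H+\kappa}\le-\frac{c_0}2.
\end{align*}
Choose $\epsilon_0\in(0,1)$ such that this integral is at most $-3c_0/8$ whenever $|\zeta|\le\epsilon_0$ on $[1,y_0]$. By dominated convergence, we can then choose $A\ge4$ with
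\begin{align*}
\int_0^1y^{2\alpha-\kappa_0}\sup_{z\ge A(1-y)-1}|\varphi''_{v(y)}(z)|\,dy\le\frac{c_0}8.
\end{align*}
Define the event
\begin{align*}
\Gamma_t(r):=\Big\{\sup_{0\le y\le y_0}\big|r^{-H}\xi_t(ry)-A(1-y)_+\big|\le\epsilon_0\Big\}.
\end{align*}
On $\Gamma_t(r)$ we have $|T_t|\ge\frac14c_0r^{-H-\kappa}$. We also have $A-1\le X_t/r^H\le A+1$, which confines $r$ to a set of bounded $dr/r$-measure. Therefore
\begin{align}\label{eq:c1}
\nu\big(\Gamma_t(r),\ r\le1/y_0\big)\le C\,\E\int_0^\infty|T_t|e^{-t}dt.
\end{align}

\emph{Step 2: Near zero, the forecast curve is usually not steep.} Put
\begin{align*}
\Theta_t(r):=r^{-H}|\xi_t(r)-X_t|+r^{1-H}\Big(\int_1^{1+y_0}|\xi_t'(ry)|^2dy\Big)^{1/2}.
\end{align*}
Let $\Theta^{(j)}$ be the same expression with the stochastic integrals restricted to $[t-2^jr,t-2^{j-1}r]$ for $j\ge1$, and to $[t-r,t]$ for $j=0$. Then $\Theta_t(r)\le\sum_j\Theta^{(j)}$. For $j\ge1$, the normalized integrands are bounded by $Cr^{1-H}(2^jr)^{\alpha-1}$. Let $p:=4/(1-H)$. The BDG and Minkowski inequalities give, for all $j\ge0$,
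\begin{align*}
\E\big[(\Theta^{(j)})^{2p}\,\big|\,\F_{t-2^jr}\big]^{1/2}\le C2^{-jp(1-H)}=C16^{-j}.
\end{align*}
By H\"older's inequality, $\Theta_t(r)^p\le C\sum_j4^j(\Theta^{(j)})^p$. Using $k_r\le k_{2^jr}$ and \eqref{eq:comp}, we get
\begin{align*}
\E[k_r(X_t)\Theta_t(r)^p]\le C\sum_{j\ge0}4^{-j}\,\E[k_{2^jr}(X_t)].
\end{align*}
Since $H+\kappa<1$, \eqref{eq:shift} yields $\nu(|X_t|\le r^H,\ \Theta_t(r)>K)\le CK^{-p}Q$ for every $K>0$. On the other hand, $k_r(x)\le C\sum_{j\ge0}2^{-3jH}\ind_{\{|x|\le(2^jr)^H\}}$. Since $H+\kappa<3H$, \eqref{eq:shift} also yields $Q\le C\nu(|X_t|\le r^H)$. For a large constant $K$, we conclude that
\begin{align}\label{eq:c2}
Q\le C\,\nu\big(|X_t|\le r^H,\ \Theta_t(r)\le K\big).
\end{align}

\emph{Step 3: Steering.} The process $\hat M_s:=r^{-1/2}(M_{t+rs}-M_t)$ is admissible, and
\begin{align*}
r^{-H}\xi_{t+r}(ry)=r^{-H}\xi_t(r+ry)+\int_0^1(1+y-s)^\alpha d\hat M_s.
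\end{align*}
On the $\F_t$-measurable event in \eqref{eq:c2}, the first term on the right is bounded at $y=0$ and its derivative is bounded in $L^2([0,y_0])$. It therefore lies in a fixed compact subset of $C([0,y_0])$. By Lemma \ref{lem:steer}, $\PP(\Gamma_{t+r}(r)\mid\F_t)\ge c$ on this event. Integrating over $t$ and $r\le1/y_0$, and noting that $\nu(r>1/y_0)\le C$, we obtain $Q\le C+C\nu(\Gamma_t(r),\ r\le1/y_0)$. Now use \eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exc}]
\emph{Step 1: The feedback rule.} Since $\vartheta$ vanishes near zero, \eqref{eq:Y} shows that $T_t$ is a Lipschitz function of $(M_s)_{s\le t}$ in the supremum norm, locally uniformly in $t$. Hence the equation
\begin{align*}
dM_t=(1-\eta\tanh T_t)^{1/2}\,dW_t,\qquad M_0=0,
\end{align*}
has a unique strong solution. It is admissible, with $\sigma_t^2=1-\eta\tanh T_t$.

For fixed $t$, apply It\^o's formula to $s\mapsto e^{-s}\vartheta(t-s)\varphi_{v(t-s)}(Y_t(t-s))$, which vanishes near $s=t$. Take expectations and integrate over $t>0$. This gives
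\begin{align*}
\frac12\,\E\int_0^\infty(1-\sigma_s^2)T_se^{-s}ds=\int\vartheta(u)\varphi_{v(u)}(0)\,du-\E\int_0^\infty\!\!\int(\vartheta+\vartheta')(u)\,\varphi_{v(u)}(\xi_s(u))\,du\,e^{-s}ds.
\end{align*}
The first term on the right is bounded, because $H+\kappa_0<1$. For the second, note that
\begin{align*}
-(\vartheta+\vartheta')(u)\le\kappa u^{-\kappa-1}\ind_{[\delta/2,1]}(u)+C\ind_{[1,2]}(u).
\end{align*}
Moreover $\varphi_{v(u)}\le Cu^{-H}k_u$, so \eqref{eq:comp} gives $\E[\varphi_{v(u)}(\xi_s(u))]\le Cu^{-H}\E[k_{2u}(X_{s+u})]$. The right-hand side is thus at most $C+C\kappa Q$. Since $z\tanh z\ge|z|-1$, it follows that
\begin{align*}
\eta\,\E\int_0^\infty|T_s|e^{-s}ds\le C+C\kappa Q.
\end{align*}
With Lemma \ref{lem:coer}, we obtain $Q\le C_1(1+\kappa Q)/\eta$, where $C_1$ depends only on $\alpha$. Put $c(\alpha):=\min(\kappa_0,1/(2C_1))$ and $\kappa:=c(\alpha)\eta$. As $Q$ is finite, $Q\le2C_1/\eta$. By \eqref{eq:Qlow},
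\begin{align}\label{eq:unif}
\E\int_0^1\big(|X_t|\vee\delta^H\big)^{-1-\kappa/H}dt\le C/\eta,\qquad\text{uniformly in }\delta.
\end{align}

\emph{Step 2: The limit $\delta\downarrow0$.} By Kolmogorov's criterion, the laws of $(M,[M],X)$ on $C([0,1])^3$ are tight. Let $(M,\mathcal V,X)$ be a weak limit along a sequence $\delta\downarrow0$. By uniform integrability, $M$ and $M^2-\mathcal V$ are martingales in the augmented filtration generated by $(M,\mathcal V)$. The difference quotients of $\mathcal V$ lie in $[1-\eta,1+\eta]$. Let $\sigma_t^2:=\limsup_nn(\mathcal V_t-\mathcal V_{t-1/n})$ for $t>0$, with $\sigma_t>0$ and $\sigma_0:=1$. Then $\sigma$ is predictable, and $W:=\int\sigma^{-1}dM$ is a Brownian motion by L\'evy's theorem.

For $r>0$, the variable $Y_t(r)$ is a continuous function of $M$. The bound $\E|X_t-Y_t(r)|^2\le Cr^{2H}$ therefore passes to the limit, and shows that $X_t=\int_0^t(t-s)^\alpha\sigma_s\,dW_s$. For fixed $\epsilon>0$, \eqref{eq:unif} gives $\E\int_0^1(|X_t|\vee\epsilon)^{-1-\kappa/H}dt\le C/\eta$ in the limit. Letting $\epsilon\downarrow0$ proves (i).

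\emph{Step 3: The zero set.} Let $\beta<H$. The path of $X$ is $\beta$-H\"older continuous. Each interval $[(i-1)/n,i/n]$ that meets $\Z(0)$ thus contributes at least a random constant times $n^{-1+\beta(1+\kappa/H)}$ to the integral in (i). Letting $\beta\uparrow H$, we see that almost surely there are at most $n^{1-H-\kappa+o(1)}$ such intervals. This proves (ii), and also $N_n(0)\le n^{1-H-\kappa+o(1)}$.

\emph{Step 4: The estimator.} The variable $X_{1/2}$ is centered and non-degenerate, so $\PP(X_{1/2}>0)>0$. The variable $X_1-Y_1(1/2)$ is the value of a Brownian motion, independent of $\F_{1/2}$, at a random time in $[\frac12v(\frac12),\frac32v(\frac12)]$. With positive conditional probability, this Brownian motion stays below $-Y_1(1/2)$ on that whole interval. Hence $E_0:=\{\min X<0<\max X\}$ has positive probability.

Let $Z_j:=\frac12-\hat\alpha_{2^j}(0)$. Since $N_{2n}(0)\ge N_n(0)$, we have $Z_j\ge0$. On $E_0$ we have $N_{2^j}(0)\ge1$ for large $j$, so the sum of the $Z_j$ telescopes. By Step 3,
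\begin{align*}
\limsup_{J\to\infty}\frac1J\sum_{j=1}^JZ_j\le1-H-\kappa\qquad\text{almost surely on }E_0.
\end{align*}
This is the inequality in (iii). If $\hat\alpha_n(0)$ converged to $\alpha$ in probability on $E_0$, then $\E[\min(Z_j,1)\mid E_0]$ would tend to $1-H$. By Fatou's lemma, this contradicts the last display.
\end{proof}

\end{document}
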